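# Optimal Auditing of Stochastic Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is often trained so that no downstream classifier can tell two domains apart. We study when this property can be verified from data, and at what cost. The best known general guarantee requires a finite χ²-information between inputs and representations. We show that this is not necessary, and characterize *exactly* the encoders that can be audited. We then determine the minimax error of *every* encoder, up to logarithmic factors and a parametric term. At fixed accuracy, and whenever the plug-in error decays at a polynomial rate slower than $n^{-1/2}$, our bounds match up to constants: the best auditor gets from $n$ samples what the plug-in auditor gets from $n\ln n$. One explicit estimator achieves this for all encoders.

## 1 Introduction

Checking that a representation is invariant can be harder than training it. Domain-invariant and fair representations are supposed to look alike across two populations to *all* downstream classifiers. The usual check is to train one adversary, whose failure does not rule out a better one. Deterministic encoders with infinite range admit no distribution-free check at all, so certified methods add noise to the representation (Gitiaux & Rangwala, 2021) or give it finitely many values (Jovanović et al., 2023).

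These methods leave a basic problem open: *which encoders can be audited, and how many samples does a given encoder need?* For deterministic encoders with $N$ values, the answer is of order $N/\ln N$ at fixed accuracy (Valiant & Valiant, 2011; Jiao et al., 2018). Those estimators work by counting occurrences of each value. A stochastic encoder maps inputs to overlapping distributions, and there may be no repeated values to count.

We solve the problem for general encoders. The main step is to show that a randomly reweighted plug-in estimate has a mean that is *analytic in the sample size*, with a growth bound valid for every encoder. This lets us extrapolate to more samples than we have. In summary, we:

- give a necessary and sufficient condition for an encoder to be auditable;
- construct one auditor that gains a logarithmic factor in sample size for arbitrary encoders;
- prove matching lower bounds for each individual encoder;
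- obtain exact rates for multiresolution encoders and the exact sample exponent for Gaussian encoders.

## 2 Background: invariance and representations

An *encoder* $K$ assigns to each input $x\in\mathcal X$ a distribution $K_x$ over representations $z\in\mathcal Z$. We assume jointly measurable densities $k_x(z)$ with respect to a σ-finite measure. This is automatic if either space is countable. We write $\|\cdot\|$ for the $L^1$ norm and $PK$ for the law of the representation when $X\sim P$.

Given two domains $P_0,P_1$ on $\mathcal X$, the *invariance gap* is
$$\Delta=\tfrac12\|P_0K-P_1K\|=\sup_{h:\mathcal Z\to[0,1]}\big|\mathbb E_{P_0K}h-\mathbb E_{P_1K}h\big| .$$
This is the largest violation of demographic parity by any downstream classifier. If $P_0,P_1$ are instead two equally likely classes, then $(1-\Delta)/2$ is the Bayes error from the representation. Our results therefore also apply to measuring how discriminative a representation is.

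## 3 Optimal auditing of representations

Proofs are in Appendices A and B. Throughout, $c,C>0$ are universal constants that may change between occurrences.

### 3.1 Defining the auditing risk

An *auditor* knows $K$, receives $n$ independent inputs from each domain, and returns a possibly randomized estimate $\hat\Delta$.

**Definition.** The *auditing risk* of $K$ is
$$R_n=\inf_{\hat\Delta}\ \sup_{P_0,P_1}\ \mathbb E|\hat\Delta-\Delta| .$$
The encoder is *auditable* if $R_n\to0$.

We compare $R_n$ with the worst-case Rademacher complexity of all downstream classifiers,
$$r(m)=\sup_{x_1,\dots,x_m}\frac1m\,\mathbb E\Big\|\sum_{j=1}^m\varepsilon_jK_{x_j}\Big\| ,$$
where the $\varepsilon_j$ are independent uniform signs. For real $t\ge1$, set $r(t)=r(\lceil t\rceil)$. The *plug-in auditor* replaces each $P_s$ by its empirical distribution. By symmetrization, its error is at most $2r(n)$.

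### 3.2 Characterizing auditable encoders

Auditing should be possible when inputs cannot keep sending mass to new parts of the representation space. This is exactly the right condition.

**Theorem 1.** *The following are equivalent.*

1. *$K$ is auditable.*
2. *For every $\epsilon>0$, some test with a fixed sample size distinguishes $P_0=P_1$ from $\Delta\ge\epsilon$ with error probability at most $1/3$.*
3. *$r(m)\to0$.*
4. *For every $\epsilon>0$, there is an integrable envelope $\mu\ge0$ with $\sup_x\int(k_x-\mu)_+\le\epsilon$.*

Condition 4 is uniform integrability of the densities. It can hold even when the Shannon information between input and representation is infinite (Section 6).

### 3.3 Characterizing the optimal rate

Estimating the single number $\Delta$ could be much easier than controlling every classifier. Our main result says how much easier it is. Let $D_n=2n\,r(n)^2\ge1$, which acts as an effective alphabet size.

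**Theorem 2.** *Let $K$ be any encoder.*

*(a) All sample sizes. For $n\ge3$,*
$$\frac{c\,r(n)}{\ln^5n}-\frac1{\sqrt n}\ \le\ R_n\ \le\ C\,r\big(n\ln(eD_n)\big).$$

*(b) Fixed accuracy. Let $\epsilon\in(0,1)$ and $N=\min\{m:r(m)\le\epsilon\}$. If $C\epsilon^{-4}\le N<\infty$, then*
$$R_n\le C\epsilon\ \text{ for } n\ge\frac N{\ln N},\qquad R_n\ge c\epsilon\ \text{ for } n\le\frac{\epsilon^4N}{\ln N}.$$

*(c) Nonparametric rates. Suppose that $r(m)\le B(m'/m)^\alpha r(m')$ for all integers $m\le m'$, where $B\ge1$ and $0\le\alpha<1/2$. Then, for large $n$,*
$$R_n\asymp r(n\ln n),$$
*with constants depending only on $\alpha$ and $B$.*

The subtracted term in (a) is needed: a constant encoder has $R_n=0$ and $r(n)\asymp n^{-1/2}$.

## 4 Auditing by extrapolation

The upper bounds come from one procedure, which combines $L$ reweighted plug-in estimates. With $\ell=L(L+1)$, define
$$w_j=\frac{jn}{2L},\qquad c_j=(-1)^{L-j}\,\frac{6j^3}{\ell^2(\ell+1)}\binom Lj\binom{L+j}j,\qquad j=1,\dots,L .$$

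> **Algorithm 1: extrapolated auditor**
>
> 1. Draw independent uniform signs $\sigma_i$, weights $W_i\sim\mathrm{Exp}(1)$, and a unit-rate Poisson counting process $(J_w)_{w\ge0}$.
> 2. If $J_{n/2}>n$, return $0$.
> 3. Let $X_i$ be the $i$-th input from $P_0$ if $\sigma_i=1$, and from $P_1$ otherwise.
> 4. Compute $T_j=w_j^{-1}\big\|\sum_{i\le J_{w_j}}\sigma_iW_iK_{X_i}\big\|$ for $j=1,\dots,L$.
> 5. Return $\sum_jc_jT_j$, clipped to $[0,1]$.

**Proposition 1.** *For every encoder, every pair of domains and all integers $n,L\ge1$, Algorithm 1 satisfies*
$$\mathbb E|\hat\Delta-\Delta|\le C\,r(nL)+2\cdot6^L\sqrt{L/n}.$$
*Moreover, the supremum defining $r(nL)$ may be replaced by an average over independent inputs from $(P_0+P_1)/2$.*

The coefficients depend on neither the encoder nor the domains. The auditor uses no partition of $\mathcal Z$, and it adapts to easy domains without being told about them.

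## 5 Related work

**Certificates for representations.** The closest work is Gitiaux & Rangwala (2021). Their Theorem 2.2 bounds the auditing error by a constant times $\sqrt{I_{\chi^2}/n}$, where $I_{\chi^2}$ is the larger of the two within-domain χ²-informations. They also present finiteness of this information as necessary. In our formulation, it is not necessary for stochastic encoders. Jovanović et al. (2023) give practical certificates for encoders with finite range. Plug-in convergence is studied as channel resolvability by Han & Verdú (1993), and for Gaussian noise by Goldfeld et al. (2020). The latter also use codes to prove an exponential lower bound for entropy estimation.

**Estimating distances.** Valiant & Valiant (2011) and Jiao et al. (2018) establish the logarithmic gain for discrete distributions. Hao & Orlitsky (2020) obtain distribution-wise gains for additive properties of such distributions. Liang (2019) and Niles-Weed & Rigollet (2022) give lower bounds within logarithmic factors of the plug-in rate for particular metrics. To our knowledge, neither the gain nor its optimality was known for arbitrary channels.

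**Techniques.** Algorithm 1 combines a generalized jackknife (Schucany et al., 1971) with Bayesian bootstrap weights (Rubin, 1981). Extrapolation to $n\ln n$ samples appears in Orlitsky et al. (2016), and related uses of analytic continuation appear in Polyanskiy et al. (2017). Our lower bound follows the moment-matching method (Lepski et al., 1999; Wu & Yang, 2016). The equivalence of conditions 3 and 4 uses a classical greedy argument in the style of Feinstein (1954). The new ingredients are the encoder-independent analytic bound, the resulting extrapolation formula, and priors that separate the gap however the $K_x$ overlap.

## 6 Examples

**Is finite information necessary?** No. Consider the *multiresolution encoder* on $[0,1)^d$. It draws a level $l\ge1$ with probability $p_l$, and reports $l$ together with the dyadic cell of side $2^{-l}$ containing $x$. Cauchy–Schwarz at each level gives
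$$r(m)\le\sum_lp_l\min\{1,\sqrt{2^{ld}/m}\}\to0 ,$$
so this encoder is always auditable. For uniform $X$, however,
$$1+I_{\chi^2}=\sum_lp_l2^{ld},\qquad I(X;Z)=d\ln2\sum_l l\,p_l .$$
Both are infinite when $p_l=1/(l(l+1))$.

**Can we obtain exact rates?** Take $p_l=2^{-l}$ and fix $d\ge3$. The χ²-information is still infinite, while the bound above is $O(m^{-1/d})$. Placing $m\ge2$ inputs in distinct cells of level $\lceil(\log_2m)/d\rceil$ gives $r(m)\ge m^{-1/d}/2$. Theorem 2(c) yields
$$R_n\asymp(n\ln n)^{-1/d}.$$

**How many samples does a Gaussian encoder need?** The exponent is its Shannon capacity.

**Corollary 1.** *Fix $S,\rho>0$. Let $K_x=\mathcal N(x,I_d)$ on $\{\|x\|_2^2\le Sd\}$, and let $n=\lceil e^{\rho d}\rceil$. As $d\to\infty$, $R_n\to0$ if $\rho>\frac12\ln(1+S)$, and $\liminf R_n\ge c$ if $\rho<\frac12\ln(1+S)$.*

## 7 Conclusion

We characterized the encoders whose invariance can be verified from samples. We also showed that the logarithmic gain known for discrete distributions holds for general encoders, and is optimal in the regimes of Theorem 2(b) and (c).

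Some limitations remain. First, outside those regimes our bounds differ by logarithmic factors and a parametric term. Second, the auditor needs the inputs and the encoder, and the results do not cover access to representations alone. Finally, we have not optimized the constants.

## Appendix A: Preliminaries

We abbreviate $K_j=K_{x_j}$ and $k_j=k_{x_j}$. We use the Efron–Stein inequality and two other standard results.

- **Khintchine's inequality.** For real $a_j$, $\mathbb E|\sum_j\varepsilon_ja_j|\ge(\frac12\sum_ja_j^2)^{1/2}$.
- **The Poisson Poincaré inequality** (Last & Penrose, 2017, Theorem 18.7). A square-integrable function $F$ of a Poisson process with intensity $\Lambda$ satisfies $\operatorname{Var}F\le\mathbb E\int(D_yF)^2\Lambda(dy)$. Here $D_yF$ is the change caused by adding the point $y$.

**Lemma 1.**

*(i) $r$ is nonincreasing, $r(1)=1$, and $r(m)\ge(2m)^{-1/2}$. The sequence $m\,r(m)$, set to $0$ at $m=0$, has increments in $[0,1]$. Consequently $r(t)\le2\max\{1,t'/t\}\,r(t')$ for real $t,t'\ge1$.*

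*(ii) Any $m$ inputs satisfy $\int\max_jk_j\le m\,r(m)$ and $\int(\sum_jk_j^2)^{1/2}\le\sqrt2\,m\,r(m)$.*

*(iii) If $\mu\ge0$ and $\sup_x\int(k_x-\mu)_+\le\epsilon$, then $r(m)\le\epsilon+\sqrt{\|\mu\|/m}$.*

*Proof.* (i) An average of $m$ terms is the mean of its leave-one-out averages, so $r$ is nonincreasing. Adding a signed term cannot decrease the expected norm, by Jensen's inequality, and increases it by at most $1$. The lower bound follows from $\|\sum_j\varepsilon_jK_j\|\ge|\sum_j\varepsilon_j|$.

(ii) At each $z$, apply Jensen's inequality for the first claim and Khintchine's for the second.

(iii) Replacing $k_j$ by $a_j=\min(k_j,\mu)$ changes the norm by at most $m\epsilon$. Moreover,
$$\mathbb E\Big\|\sum_j\varepsilon_ja_j\Big\|\le\int\Big(\sum_ja_j^2\Big)^{1/2}\le\int\Big(\mu\sum_ja_j\Big)^{1/2}\le\sqrt{m\|\mu\|}.\qquad\square$$

## Appendix B: Proofs

### B.1 Proof of Theorem 1

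Lemma 1(iii) gives 4⇒3, the plug-in auditor gives 3⇒1, and Markov's inequality gives 1⇒2.

**3⇒4.** Suppose that condition 4 fails for $\epsilon$. We can then choose inputs successively so that $\int(k_j-\max_{i<j}k_i)_+>\epsilon$, where the empty maximum is zero. Summing gives $\int\max_{j\le m}k_j>m\epsilon$. By Lemma 1(ii), $r(m)>\epsilon$ for every $m$.

**2⇒3.** Suppose that $r(m)>3\epsilon$ for every $m$, and choose $x_1,\dots,x_m$ witnessing this. Fix $n$ and let $m\to\infty$. Let $P_1$ pick $x_j$ with $j$ uniform. Draw signs, and let $P_0$ pick $x_j$ with $j$ uniform in $\{j:\varepsilon_j=1\}$ (take $P_0=P_1$ if this set is empty). Then
$$2\Delta\ge\frac1m\Big\|\sum_j\varepsilon_jK_j\Big\|-\frac1m\Big|\sum_j\varepsilon_j\Big| .$$
The first term has mean above $3\epsilon$ and variance at most $1/m$. Hence $\Delta\ge\epsilon$ with probability tending to one.

The $n$ indices drawn from $P_0$ are distinct with probability tending to one. Given this event, they are uniform among distinct tuples, by symmetry. The law of the data, averaged over the signs, is therefore within $o(1)$ in total variation of its law when both domains equal $P_1$. Condition 2 fails. $\square$

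### B.2 Lemmas for extrapolation

Let $\xi$ be an integrable real random variable with independent copies $\xi_i$. Take $W_i$ and $J_w$ as in Algorithm 1, independent of the $\xi_i$. For $s>0$ and an integer $m\ge1$, define
$$H(s)=\mathbb E\Big|s\sum_{i\le J_{1/s}}W_i\xi_i\Big|,\qquad Q_m=\frac1m\,\mathbb E\Big(\sum_{i\le m}\xi_i^2\Big)^{1/2}.$$
We begin with a standard quantile split (cf. Johnson & Schechtman, 1989).

**Lemma 2.** *There is an event $G=\{|\xi|>\theta\}$ with $\Pr(G)\le1/m$ such that $v=\mathbb E[\xi^2;G^c]$ and $b=\mathbb E[|\xi|;G]$ satisfy $\sqrt{v/m}+b\le9Q_m$.*

*Proof.* Let $\theta\ge0$ be minimal with $\Pr(|\xi|>\theta)\le1/m$. Then $\Pr(|\xi|\ge\theta)\ge1/m$, so $mQ_m\ge(1-1/e)\theta\ge\theta/2$. Restricting to the event that exactly one $|\xi_i|$ exceeds $\theta$ gives $Q_m\ge b/e$.

The sum $\sum_{i\le m}\xi_i^21\{|\xi_i|\le\theta\}$ has mean $mv$ and variance at most $\theta^2mv$. If $mv>8\theta^2$, Chebyshev's inequality gives $mQ_m\ge\frac12\sqrt{mv/2}$. Otherwise $\sqrt{mv}\le\sqrt8\,\theta$. In both cases $\sqrt{mv}\le6mQ_m$. $\square$

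**Lemma 3 (Complex sample sizes).** *$H$ extends holomorphically to $\operatorname{Re}s>0$. For $\operatorname{Re}s\ge1/m$,*
$$\big|H(s)-|\mathbb E\xi|\big|\le54\,(m|s|)^2\,Q_m .$$

*Proof.* Write $w=1/s$ and $\kappa=|s|/\operatorname{Re}s$. For an event $A$, define complex measures on $\mathbb R$ by
$$\Lambda^A(U)=\mathbb E\Big[\int_0^\infty1_U(u\xi)\,w^2e^{-wu}\,du\,;A\Big],\qquad \nu^A=e^{-w\Pr(A)}\sum_{q\ge0}\frac{(\Lambda^A)^{*q}}{q!}.$$
The total variation norm of $\Lambda^A$ is at most $\Pr(A)/\operatorname{Re}s$. Its absolute first moment is at most $\kappa^2\mathbb E[|\xi|;A]$. Therefore
$$\int|d\nu^A|\le e^{\Pr(A)/\operatorname{Re}s},\qquad\int|y|\,|d\nu^A(y)|\le e^{\Pr(A)/\operatorname{Re}s}\,\kappa^2\,\mathbb E[|\xi|;A].\tag{1}$$
The Fourier transform of $\nu^A$ is
$$\widehat{\nu^A}(t)=\exp\mathbb E\Big[\frac{it\xi}{1-it\xi s}\,;A\Big].\tag{2}$$
In particular, $\nu^A(\mathbb R)=1$.

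Write $\nu$ for the measure associated with the sure event. For real $s$, it is the law of the sum defining $H(s)$. We extend $H$ by $H(s)=\int|y|\,d\nu(y)$. Each term of the resulting series is holomorphic, and the bounds on $\Lambda^A$ give locally uniform convergence.

Now let $\operatorname{Re}s\ge1/m$, so that $\kappa\le m|s|$. Take $G,v,b$ from Lemma 2. By (2), $\nu=\nu^G*\nu^{G^c}$.

*Small values.* Put $f=\mathbb E[\xi;G^c]$. For real $y\neq0$,
$$\operatorname{Re}\frac{iy}{1-iys}=\operatorname{Re}\frac{-1}{s+i/y}\le0,\qquad|1-iys|=|s|\,|w-iy|\ge\frac1\kappa .$$
The first inequality is the reason for using exponential weights. It follows that the exponent in (2), for $A=G^c$, has nonpositive real part and differs from $itf$ by at most $t^2v|s|\kappa$. Hence
$$\big|\widehat{\nu^{G^c}}(t)-e^{itf}\big|\le\min\{2,\ t^2v|s|\kappa\}.$$
We use the identity $|y|=\frac1\pi\int_{\mathbb R}(1-\cos ty)\,t^{-2}dt$, with Fubini's theorem justified by (1). For every real $u$, it gives
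$$\Big|\int|u+y|\,d\nu^{G^c}(y)-|u+f|\Big|\le\frac1\pi\int_{\mathbb R}\frac{\min\{2,t^2v|s|\kappa\}}{t^2}\,dt\le2\sqrt{v|s|\kappa}\le2m|s|\sqrt{\frac vm}.\tag{3}$$

*Large values.* By (1), $\nu^G$ has norm at most $e$ and absolute first moment at most $e\kappa^2b$. Integrate the difference in (3) against $\nu^G$. Since $\big||u+f|-|f|\big|\le|u|$ and $|f-\mathbb E\xi|\le b$,
$$\big|H(s)-|\mathbb E\xi|\big|\le2e\,m|s|\sqrt{v/m}+e\kappa^2b+b\le6(m|s|)^2\big(\sqrt{v/m}+b\big).$$
Lemma 2 finishes the proof. $\square$

**Lemma 4.** *With $m=nL$, we have $\big|\sum_jc_jH(1/w_j)-|\mathbb E\xi|\big|\le C\,Q_m$. Also, $\sum_j|c_j|\le6^L/2$.*

*Proof.* Let
$$\Theta(s)=\prod_{j=1}^L\frac{1+w_js}{1-w_js},\qquad a=2\sum_jw_j=\frac{n(L+1)}2\in[m/2,m].$$
Near zero, $\ln\Theta(s)=as+\frac23\sum_jw_j^3s^3+O(s^5)$. The residue of $\Theta(s)/s^4$ at zero is therefore
$$\gamma=\frac{a^3}6+\frac23\sum_jw_j^3=\frac{w_1^3\,\ell^2(\ell+1)}6\ge\frac{m^3}{48}.$$
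Its residue at $1/w_j$ is
$$-2w_j^3\prod_{l\ne j}\frac{j+l}{j-l}=-w_j^3(-1)^{L-j}\binom Lj\binom{L+j}j=-\gamma c_j .$$
The function is rational and $O(|s|^{-4})$ at infinity, so its residues sum to zero. Thus $\sum_jc_j=1$.

On the line $\operatorname{Re}s=1/m$, the $j$-th factor of $\Theta$ has modulus at most $(1+x_j)/(1-x_j)\le9^{x_j}$, where $x_j=w_j/m\le1/2$. As $\sum_jx_j\le1/2$, we get $|\Theta|\le3$ on this line.

Consider $(H(s)-|\mathbb E\xi|)\,\Theta(s)/s^4$ on the half-plane $\operatorname{Re}s\ge1/m$. All the points $1/w_j$ lie in its interior, and by Lemma 3 the function is $O(|s|^{-2})$ at infinity. The residue theorem and Lemma 3 give
$$\gamma\,\Big|\sum_jc_j\big(H(1/w_j)-|\mathbb E\xi|\big)\Big|\le\frac{3\cdot54\,m^2Q_m}{2\pi}\int_{\operatorname{Re}s=1/m}\frac{|ds|}{|s|^2}=81\,m^3Q_m .$$
This proves the first claim. The second follows from $6j^3/(\ell^2(\ell+1))\le1/2$ and $\sum_j\binom Lj2^{L+j}\le6^L$. $\square$

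### B.3 Proof of Proposition 1

First give the algorithm unlimited inputs, and omit step 2 and the clipping.

**Bias.** For each $z$, apply Lemma 4 to $\xi(z)=\sigma_1k_{X_1}(z)$, which is integrable for almost every $z$. We have $\int|\mathbb E\xi(z)|\,dz=\Delta$, and the integral of $H(1/w_j)$ over $z$ is $\mathbb ET_j$. With $m=nL$, Khintchine's inequality gives
$$\Big|\sum_jc_j\mathbb ET_j-\Delta\Big|\le\frac Cm\,\mathbb E\int\Big(\sum_{i\le m}k_{X_i}^2\Big)^{1/2}\le\frac Cm\,\mathbb E\Big\|\sum_{i\le m}\varepsilon_iK_{X_i}\Big\|\le C\,r(m).$$

**Fluctuation.** The triples $(\sigma_i,X_i,W_i)$ used by $T_j$ form a Poisson process of total intensity $w_j$. Adding a triple of weight $W$ changes $T_j$ by at most $W/w_j$. Since $\mathbb EW^2=2$, the Poincaré inequality gives $\operatorname{Var}T_j\le2/w_j\le4L/n$. By Lemma 4, the standard deviation of $\sum_jc_jT_j$ is at most $6^L\sqrt{L/n}$.

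Clipping cannot increase the error. Step 2 adds at most $\Pr(J_{n/2}>n)\le2/n$, by Chebyshev's inequality. $\square$

### B.4 Impossibility results

We compare two perturbations with the same variance. Let $\eta^-$ be a uniform sign. Let $\eta^+$ equal $0$ with probability $1/2$, and $\pm\sqrt2$ with probability $1/4$ each. Small modifications make them very hard to distinguish.

**Lemma 5.** *For $M\ge C$ and every integer $L\ge1$, there are finitely supported mean-zero variables $\zeta^\pm\ge-2$, coupled to $\eta^\pm$, with $\mathbb E(\zeta^\pm-\eta^\pm)^2\le C/M\le1$. With $q=L+4$, every smooth real $\varphi$ satisfies*
$$|\mathbb E\varphi(\zeta^+)-\mathbb E\varphi(\zeta^-)|\le2(ML)^q\sup_{t\ge-2}|\varphi^{(q)}(t)| .$$

*Proof.* Let
$$V(t)=t(t^2-1)(t^2-2)\,\Pi(t),\qquad\Pi(t)=\prod_{l=1}^L\Big(1-\frac t{Ml^2}\Big).$$
Let the signed measure $\tau$ put mass $1/V'(t)$ on each of the $q+1$ roots of $V$. By the mean value theorem for divided differences, some $t_*$ in the convex hull of the roots satisfies
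$$\Big|\int\varphi\,d\tau\Big|=\frac{M^L(L!)^2}{q!}\,|\varphi^{(q)}(t_*)|\le(ML)^q|\varphi^{(q)}(t_*)| .$$
In particular, $\tau$ has total mass zero and first moment zero.

At the five small roots, $\Pi=1+O(1/M)$. The masses at $0,\pm1,\pm\sqrt2$ are thus $\frac12,-\frac12,\frac14$, up to factors $1+O(1/M)$. For a large root $t=Ml^2$, we have
$$\prod_{l'\ne l}\Big|1-\frac{l^2}{l'^2}\Big|=\frac{(L-l)!\,(L+l)!}{2(L!)^2}\ge\frac12 ,$$
so $|V'(t)|\ge t^4/4$. The large roots therefore contribute $O(M^{-2})$ to $\int t^2\,d|\tau|$, uniformly in $L$.

The positive and negative parts of $\tau$ have a common mass $1+O(1/M)\ge1/2$. Normalize them to probability laws. These are within $O(1/M)$ in total variation of the laws of $\eta^+$ and $\eta^-$, respectively. By the bound on the large roots, maximal couplings have mean squared difference $O(1/M)$. The common mean of the two laws is consequently $O(M^{-1/2})$. Subtracting it gives $\zeta^\pm$. $\square$

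Set $g(m)=\sqrt m\,r(m)$. Every scale at which $g$ grows yields a lower bound.

**Lemma 6.** *Let $\beta\in(0,1]$ and let $m$ be even. Suppose that $g(m/2)\le2^{-\beta}g(m)$ and $g(m)\ge128/\beta$. Then, for every $n$,*
$$R_n\ge c\,\beta\,r(m)\min\Big\{1,\ \beta^2\max\Big(\frac m{n\ln m},\sqrt{\frac m{n\ln^3m}}\Big)\Big\}.$$

*Proof.* **Separation.** For $u\in\mathbb R^m$, let $F(u)=m^{-1/2}\|\sum_ju_jK_j\|$. Below, random vectors have independent coordinates with the indicated law. Choose the inputs so that $\mathbb EF(\eta^-)\ge g(m)-1$.

The number $J$ of nonzero coordinates of $\eta^+$ is $\mathrm{Bin}(m,1/2)$, and $\mathbb E|J-m/2|\le\sqrt m/2$. Lemma 1(i) gives
$$\mathbb EF(\eta^+)\le\sqrt{2/m}\ \mathbb E[J\,r(J)]\le g(m/2)+1 .$$
The differences $\zeta_j^\pm-\eta_j^\pm$ are centered and independent across $j$. By Cauchy–Schwarz at each $z$ and Lemma 1(ii),
$$|\mathbb EF(\zeta^\pm)-\mathbb EF(\eta^\pm)|\le\sqrt{\frac C{Mm}}\int\Big(\sum_jk_j^2\Big)^{1/2}\le\frac{C\,g(m)}{\sqrt M}.$$
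Take $M=C/\beta^2$ so that this is at most $\beta g(m)/16$. Since $1-2^{-\beta}\ge\beta/2$,
$$\mathbb EF(\zeta^-)-\mathbb EF(\zeta^+)\ge\beta g(m)/4 .\tag{4}$$

**Two priors.** Let $0<\delta\le1/4$. Draw $\zeta=\zeta^\pm$, and set $a_j=1+\delta\zeta_j\ge1/2$ and $A=\sum_ja_j$. Let $P_0$ pick $x_j$ with probability $a_j/A$, and let $P_1$ pick it with probability $1/m$. Then
$$\big|2\Delta-\delta F(\zeta)/\sqrt m\big|\le|A/m-1| .$$
We have $\mathbb E\zeta_j^2\le4$, so Efron–Stein gives $\operatorname{Var}F(\zeta)\le4$. Define $\Delta_\pm=\delta\,\mathbb EF(\zeta^\pm)/(2\sqrt m)$. Together with (4), these facts give
$$\mathbb E_\pm|\Delta-\Delta_\pm|\le2\delta/\sqrt m,\qquad\Delta_--\Delta_+\ge\delta\beta\,r(m)/8 .\tag{5}$$

**Indistinguishability.** Let $\lambda=16n/m$. Given $\zeta$, draw independent counts $Y_j\sim\mathrm{Poi}(\lambda a_j)$. The Poisson mass function $p_\nu$ satisfies
$$\sum_y|\partial_\nu^qp_\nu(y)|\le\min\big\{2^q,\ \sqrt{q!/\nu^q}\big\}.$$
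The first bound follows from $\partial_\nu p_\nu(y)=p_\nu(y-1)-p_\nu(y)$. For the second, differentiate $\sum_yp_{\nu+u}(y)p_{\nu+u'}(y)/p_\nu(y)=e^{uu'/\nu}$ at zero, $q$ times in each variable, and apply Cauchy–Schwarz.

Take $L=\lceil\ln m\rceil$, and apply Lemma 5 to $\varphi(t)=\Pr(\mathrm{Poi}(\lambda(1+\delta t))\in U)$ for an arbitrary set $U$. The two marginal laws of $Y_j$ have total variation distance at most
$$2\big(ML\,\delta\min\{2\lambda,\sqrt{2\lambda q}\}\big)^q .$$
Choose $\delta$ to be a small universal multiple of the minimum in the lemma's statement. The expression in parentheses is then at most $1/e$. The counts are independent under each prior, so their joint laws are within $2me^{-q}\le2e^{-4}$.

List each $x_j$ exactly $Y_j$ times, in uniformly random order. Given $\zeta$ and its length, this list is an i.i.d. sample from $P_0$. The length is conditionally Poisson with mean at least $8n$, so it is below $n$ with probability at most $1/6$. The laws of the auditor's data under the two priors are therefore within $2e^{-4}+1/3<1/2$.

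It follows that every auditor satisfies
$$\mathbb E_+|\hat\Delta-\Delta_+|+\mathbb E_-|\hat\Delta-\Delta_-|\ge(\Delta_--\Delta_+)/2 .$$
By (5) and $\beta g(m)\ge128$,
$$R_n\ge\frac{\delta\beta\,r(m)}{32}-\frac{2\delta}{\sqrt m}\ge\frac{\delta\beta\,r(m)}{64}.\qquad\square$$

### B.5 Proof of Theorem 2

**Upper bounds.** For (a), take $L=1+\lfloor\frac15\ln D_n\rfloor$ in Proposition 1. Then $6^LL^{3/2}\le Ce^{5L/2}\le C\sqrt{D_n}$. By Lemma 1(i),
$$6^L\sqrt{L/n}\le C\,r(n)/L\le C\,r(nL).$$
Since $\ln(eD_n)\le6L$, the same lemma gives $R_n\le C\,r(n\ln(eD_n))$.

For (b), it suffices to take $n=\lceil N/\ln N\rceil<N$. Then $D_n\ge2\epsilon^2N/\ln N\ge N^{1/4}$. Hence $n\ln(eD_n)\ge N/4$, and $R_n\le C\,r(N)\le C\epsilon$.

For (c), the hypothesis gives $r(n)\ge n^{-\alpha}/B$. Thus $\ln(eD_n)\asymp\ln n$, and (a) applies.

**Lower bounds.** Given $\beta$ and a power of two $N'$, let $m$ maximize $m^{-\beta}g(m)$ over the powers of two up to $N'$. Then
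$$g(m)\ge(m/N')^\beta g(N').\tag{6}$$
If $g(m)\ge128/\beta$, then $m>1$, and maximality gives $g(m/2)\le2^{-\beta}g(m)$. So Lemma 6 applies.

(a) Take $N'\in[n/2,n]$ and $\beta=1/\ln n$. By (6), $g(m)\ge g(N')/e\ge g(n)/4$. If $g(n)<512\ln n$, the claimed lower bound is nonpositive for small enough $c$. Otherwise, Lemma 6 gives
$$R_n\ge c\,\beta^3r(m)\sqrt{\frac m{n\ln^3n}}\ge\frac{c\,r(n)}{\ln^{9/2}n}.$$

(b) Take $N'\in[N/2,N)$ and $\beta=1/4$. Then $r(m)\ge r(N')>\epsilon$, and (6) gives $m^{1/4}r(m)\ge\epsilon(N/2)^{1/4}$. Consequently $m\ge\epsilon^4N/2$. Also $g(m)\ge\epsilon(N/2)^{1/4}\ge512$, by the assumption on $N$. For $n\le\epsilon^4N/\ln N$ we have $m/(n\ln m)\ge1/2$, so Lemma 6 gives $R_n\ge c\epsilon$.

(c) Take $N'\in[\frac12n\ln n,\,n\ln n]$ and $\beta=(1/2-\alpha)/2$. The hypothesis reads $g(m)\le B(m/N')^{2\beta}g(N')$. Together with (6), it gives $m\ge B^{-1/\beta}N'$. Thus $m/(n\ln m)$ is bounded below, and $g(m)\ge m^{2\beta}/B\to\infty$. For large $n$, Lemma 6 bounds $R_n$ below by a constant times $r(m)\ge r(n\ln n)$. $\square$

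### B.6 Proof of Corollary 1

Write $\rho_*=\frac12\ln(1+S)$, and let $\phi$ be the density of $\mathcal N(0,(1+S)I_d)$. For $Z=x+U$ with $U\sim\mathcal N(0,I_d)$,
$$\ln\frac{k_x(Z)}{\phi(Z)}=d\rho_*+\frac{\|x+U\|_2^2}{2(1+S)}-\frac{\|U\|_2^2}2 .$$
Uniformly over $x$, this has mean at most $d\rho_*$ and variance $O(d)$. If $\rho_*<\rho'<\rho$, the envelope $\mu=e^{\rho'd}\phi$ therefore satisfies $\sup_x\int(k_x-\mu)_+=O(1/d)$. Lemma 1(iii) gives $R_n\le2r(n)\to0$.

Now let $\rho<\rho'<\rho_*$. The Gaussian channel coding theorem (Shannon, 1949) provides $m=\lceil e^{\rho'd}\rceil$ inputs in the ball whose average probability of correct decoding tends to one. This probability is at most $m^{-1}\int\max_jk_j\le r(m)$. So for $\epsilon=1/2$ and large $d$, the number $N$ in Theorem 2(b) exceeds $m$. It is finite by the previous paragraph. Since $n=o(m/\ln m)$, Theorem 2(b) gives $R_n\ge c$. $\square$
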